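\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,latexsym}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\cvd{\hfill $\Box$\medskip}
\def\R{\mathbf{R}}
\def\SW{{\rm SOL}^{W}(K,f)}
\def\SP{{\rm SOL}^{S}(K,f)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}

\title{\bf\large Frank--Wolfe Theorems for Nonconvex Vector Optimization:\\ Attainment and the Shape of the Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

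\begin{document}
\maketitle

{\bf Abstract.} We extend the Frank--Wolfe existence theorem to any number of nonconvex quadratic or cubic objectives on a polyhedron, with no coercivity, regularity or nondegeneracy assumption. First, we prove that every unattained limit value of a cubic mapping lies inside a half-line of limit values. Hence the extreme points of the Pareto front are attained, and the upper image is closed when the objectives are bounded from below. Next, for locally Lipschitz objectives on a closed convex set, we prove a multiplier rule with exact critical points at every point of the front, attained or not. It requires a Palais--Smale type condition only for each weighted sum separately, and this is automatic for quadratic problems. It follows that a weakly section-bounded quadratic problem has a Pareto critical point, and that its front is attained almost everywhere on the set where the Gauss curvature is nonzero. Finally, we determine all upper images of biobjective quadratic problems without weak Pareto efficient solutions. The degree bounds are sharp.

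{\bf Key words.} Existence of weak Pareto solutions, Frank--Wolfe theorem, weak section-boundedness, Palais--Smale conditions, Gauss curvature.

{\bf AMS subject classifications.} 90C29, 90C20, 90C26, 49J52

\section{Introduction}

We equip $\R^n$ with the Euclidean norm $\|\cdot\|$ and inner product $\ip{\cdot}{\cdot}$. The inequalities $\le$ and $<$ between vectors are understood in every component. We write $e:=(1,\dots,1)\in\R^s$ and $\Delta:=\{\lambda\in\R^s_+:\ip{\lambda}{e}=1\}$. The problem under study is
$$\text{VOP}(K,f):\quad \mbox{Min}_{x\in K}f(x),$$
where $f=(f_1,\dots,f_s):\R^n\to\R^s$ is locally Lipschitz and $K\subseteq\R^n$ is nonempty, closed and convex. We call $f$ \emph{quadratic} (\emph{cubic}) if its components are polynomials of degree at most two (three). Polyhedra are convex and may be unbounded.

A point $x^*\in K$ is a \emph{Pareto efficient solution} if no $x\in K$ satisfies $f(x)\le f(x^*)$ and $f(x)\ne f(x^*)$. It is a \emph{weak Pareto efficient solution} if no $x\in K$ satisfies $f(x)<f(x^*)$. The two solution sets are written $\SP$ and $\SW$. The \emph{upper image} and the \emph{Pareto front} are
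$$U:=f(K)+\R^s_+,\qquad F:=\bd U .$$
The front takes the place of the infimum of a scalar problem, and we call $a\in F$ \emph{attained} if $a\in U$.

For $s=1$, Frank and Wolfe \cite{FW} proved that a quadratic function bounded from below on a polyhedron attains its infimum. Andronov, Belousov and Shironin \cite{ABS} extended this to cubic functions; see also \cite{Klatte}. Attainment also holds for convex polynomial programs \cite{BK}, and for a quadratic objective on a polyhedron with one additional convex constraint, either quadratic \cite{LZ} or polynomial \cite{LLP}. It can fail with two convex quadratic constraints \cite{LZ}.

For $s\ge2$, boundedness alone is known to give solutions in the convex polynomial case. Lee, Sisarat and Jiao \cite{LSJ} treated Pareto efficient solutions of such problems, and Liu, Huang and Hu \cite{LHH} showed that weak ones exist exactly when $f$ is weakly section-bounded from below. For nonconvex problems, the known theorems add a hypothesis at infinity. Liu, Hu and Fang \cite{LHF} assumed regularity, and Jiao, Lee and Pham \cite{JLP} recently characterized existence for convenient mappings that are nondegenerate at infinity. Kim, Pham and Tuyen \cite{KPT} and Kim et al.\ \cite{KMPT} used properness, Palais--Smale and M-tameness conditions.

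Our starting point is the paper of Liu, Li and Mastroeni \cite{LLM}. They proved that $\SW\neq\emptyset$ if and only if, on some section, certain objectives are bounded from below and their asymptotic critical values are ordinary critical values. The necessity is obtained from the section at a solution, and their sufficient conditions of Palais--Smale type force a compact sublevel set. This leaves the question of what weak section-boundedness yields by itself for nonconvex objectives, in the setting where boundedness suffices for $s=1$. We show that the answer is governed by the shape of the front. With $K$ a polyhedron, the main results are as follows.
\begin{itemize}
\item If $f$ is cubic, every point of $\cl f(K)\setminus f(K)$ is interior to a half-line contained in $\cl f(K)$ (Theorem \ref{halfline}). Thus every extreme point of $\cl U$ is the value of a Pareto efficient solution, and $U$ is closed if all objectives are bounded from below.
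\item If $f$ is quadratic, every tangent hyperplane of $F$ is a limit of hyperplanes given by exact critical points of weighted sums (Theorem \ref{rule}). In particular, weak section-boundedness alone gives a Pareto critical point. We prove this for a general class of nonsmooth problems.
\item If $f$ is quadratic then, apart from a set of lower dimension, every point of $F$ with nonzero Gauss curvature is the value of a Pareto efficient solution, whether $F$ is convex, concave or saddle-shaped there (Theorem \ref{curv}). This gives an attainment theorem for programs with arbitrarily many nonconvex quadratic constraints (Corollary \ref{qcqp}).
\item We classify the upper images of biobjective quadratic problems with $\SW=\emptyset$ (Theorem \ref{two}). We also find all degrees and numbers of objectives for which weak section-boundedness implies $\SW\ne\emptyset$ (Corollary \ref{table}).
\end{itemize}

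Section 2 collects definitions and tools. Section 3 treats cubic mappings, and Section 4 proves the multiplier rule. Section 5 contains the existence theorems for quadratic problems and the examples of sharpness. Section 6 concludes.

\section{Preliminaries}

\subsection{Section-boundedness and the Pareto front}

For $x_0\in K$, put $K_{x_0}:=\{x\in K:f(x)\le f(x_0)\}$.

\begin{definition}{\rm\cite{LHH,LLM}}
The mapping $f$ is weakly section-bounded from below on $K$ if some $f_i$ is bounded from below on some $K_{x_0}$.
\end{definition}

We shorten this to \emph{weakly section-bounded}. Let $E:=e^\perp$, and for $u\in E$ define
$$\varphi(u):=\inf_{x\in K}\max_{1\le i\le s}\,(f_i(x)-u_i),\qquad a(u):=u+\varphi(u)e .$$

\begin{lemma}\label{front}
The mapping $f$ is weakly section-bounded if and only if $U\ne\R^s$. In this case $\varphi$ is finite and Lipschitz, $F=a(E)$, and
$$\cl U=\{u+te:u\in E,\ t\ge\varphi(u)\},\qquad \inte U=\{y:f(x)<y\mbox{ for some }x\in K\}.$$
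Moreover, $\SW=\emptyset$ if and only if $U$ is open.
\end{lemma}
{\it Proof}\,\, If $f_i>m$ on $K_{x_0}$, then replacing the $i$th coordinate of $f(x_0)$ by $m$ gives a point outside $U$. If $f$ is not weakly section-bounded and $b\in\R^s$, we start from any $x_0\in K$ and choose successively $x_i\in K_{x_{i-1}}$ with $f_i(x_i)\le b_i$, as in \cite[Proposition 3.1]{LLM}. Then $f(x_s)\le b$, so $b\in U$.

If $b\notin U$, then $\varphi(u)\ge\min_i(b_i-u_i)$. Thus $\varphi$ is a finite infimum of $1$-Lipschitz functions. The inequality $f(x)<u+te$ is solvable in $K$ exactly when $t>\varphi(u)$, and $u+te\notin U$ when $t<\varphi(u)$. The formulas follow. Finally, $x\in K$ belongs to $\SW$ exactly when $f(x)\notin\inte U$, and $f(K)\subseteq\inte U$ is equivalent to $U\subseteq\inte U$. \cvd

\begin{definition}
A point $a\in F$ is extreme if it is not the midpoint of a nondegenerate segment contained in $\cl U$. For $s\ge2$, a point $a(u)\in F$ is curved if $\varphi$ is $C^2$ near $u$ and $\nabla^2\varphi(u)$ is nonsingular on $E$.
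\end{definition}

Equivalently, $a$ is curved if $F$ is a $C^2$ hypersurface near $a$ whose Gauss--Kronecker curvature at $a$ is nonzero. Both notions depend only on the infima $\varphi(u)$, and so they presuppose no solution.

We shall also use the lifted problem
\begin{equation}\label{lift}
\hat K:=K\times\R^s_+,\qquad \hat f(x,z):=f(x)+z,\qquad\mbox{for which}\quad \hat f(\hat K)=U .
\end{equation}

\subsection{Normal cones and subdifferentials}

Let $S$ be closed and $a\in S$. We write $v\in\hat N(a;S)$ if $\ip{v}{y-a}\le o(\|y-a\|)$ for $y\in S$. The limiting normal cone $N(a;S)$ consists of the limits of vectors $v_k\in\hat N(a_k;S)$ with $a_k\to a$ in $S$. For convex $S$, both are the normal cone of convex analysis.

Since $\cl U+\R^s_+=\cl U$, all normals to $\cl U$ lie in $-\R^s_+$. If $\varphi$ is differentiable at $u$, with gradient $\nabla\varphi(u)\in E$, then Lemma \ref{front} gives
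\begin{equation}\label{normal}
\lambda(u):=e/s-\nabla\varphi(u)\in\Delta,\qquad -\lambda(u)\in\hat N(a(u);\cl U).
\end{equation}

For a locally Lipschitz function $q$, we denote by $\partial q$ the \emph{Clarke} subdifferential \cite{Clarke}. The function $q^\circ(x;v)=\max\{\ip{\xi}{v}:\xi\in\partial q(x)\}$ is upper semicontinuous in $x$ and sublinear in $v$. Along a $C^1$ curve $\gamma$ one has $(q\circ\gamma)'\le q^\circ(\gamma;\gamma')$ almost everywhere.

\subsection{Semi-algebraic sets and cohomology}

If $K$ is a polyhedron and $f$ is polynomial, then $U$, $F$ and $\varphi$ are semi-algebraic by the Tarski--Seidenberg theorem. We use the following facts about semi-algebraic sets and mappings \cite[Chapters 4, 6 and 7]{Dries}. A set has full dimension exactly when it has interior points. A nonempty set $A$ satisfies $\dim(\cl A\setminus A)<\dim A$. A mapping with finite fibres preserves dimension. A family of nonempty sets has a semi-algebraic selection. A mapping on an open set is $C^2$ outside a relatively closed set of smaller dimension.

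Let $H^*_c$ denote sheaf cohomology with compact supports and coefficients in $\mathbf Z/2$. We call a locally closed subset $Y$ of a Euclidean space \emph{null} if $H^j_c(Y)=0$ for all $j$. The next lemma records standard consequences of the long exact sequence, the Leray spectral sequence with compact supports, and Poincar\'e duality.

\begin{lemma}{\rm\cite{Iversen,KS}}\label{coh}
Let $Y$ and $Z$ be locally closed subsets of Euclidean spaces.
\begin{itemize}
\item[\rm(i)] If $Z$ is closed in $Y$, the restriction $H^*_c(Y)\to H^*_c(Z)$ is an isomorphism if and only if $Y\setminus Z$ is null.
\item[\rm(ii)] If all fibres of a continuous mapping $Y\to Z$ are null, then $Y$ is null. The mapping need not be proper.
\item[\rm(iii)] A proper continuous surjection $Y\to Z$ with convex fibres induces an isomorphism $H^*_c(Z)\to H^*_c(Y)$.
\item[\rm(iv)] A nonempty open subset of $\R^m$ is not null. If an inclusion $W\subseteq W'$ of open subsets of $\R^m$ is a homotopy equivalence, then $W'\setminus W$ is null.
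\end{itemize}
\end{lemma}

\section{Unattained values of cubic mappings on a polyhedron}

The first theorem concerns the image itself and does not involve the ordering cone.

\begin{theorem}\label{halfline}
Let $K$ be a polyhedron and let $f:\R^n\to\R^s$ be cubic. For every $a\in\cl f(K)\setminus f(K)$ there is $v\ne0$ such that
$$a+tv\in\cl f(K)\qquad\mbox{for all }t\ge-1 .$$
\end{theorem}
{\it Proof}\,\, We use induction on $\dim K$, the case $\dim K=0$ being vacuous. Passing to $\aff K$, we assume that $\dim K=n$. If $a\in\cl f(K')$ for a polyhedron $K'\subseteq K$ of smaller dimension, the induction hypothesis gives the conclusion. Hence we may assume that
\begin{equation}\label{away}
a\notin\cl f(S)\quad\mbox{whenever $S\subseteq K$ is a finite union of polyhedra of dimension $<n$.}
\end{equation}
Take $x_k\in K$ with $f(x_k)\to a$. Since $a\notin f(K)$, we have $\|x_k\|\to\infty$. After passing to a subsequence, one of the following cases occurs.

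Case 1: $\|Df(x_k)\|/\|x_k\|\to0$. We may assume that $x_k/\|x_k\|\to d$, a unit recession direction of $K$. Write $f(x)=T(x,x,x)+Q(x,x)+Lx+f(0)$ with symmetric multilinear mappings $T,Q$ and a linear mapping $L$. Then
$$Df(x)=3T(x,x,\cdot)+2Q(x,\cdot)+L,\qquad 3f(x)-Df(x)x=Q(x,x)+2Lx+3f(0).$$
Evaluating both identities at $x_k$ and dividing by $\|x_k\|^2$, we obtain in the limit $T(d,d,\cdot)=0$ and $Q(d,d)=0$. Consequently,
$$f(x_k+td)=f(x_k)+tg_k\quad(t\in\R),\qquad g_k:=Df(x_k)d .$$
For large $k$, let $\tau_k$ be the largest $\tau\in[0,\ip{x_k}{d}]$ with $x_k-\tau d\in K$. The point $x_k-\tau_kd$ lies in $\bd K\cup(K\cap d^\perp)$, and its value is $f(x_k)-\tau_kg_k$. By \eqref{away}, there is $\rho>0$ with $\tau_k\|g_k\|\ge\rho$ for all large $k$. We may assume that $\rho g_k/\|g_k\|\to v$. For $t\ge-1$, the points $x_k+t\rho d/\|g_k\|$ belong to $K$, and their values tend to $a+tv$.

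Case 2: $\|Df(x_k)\|\ge c\|x_k\|$ for some $c>0$. The set $K$ is the sum of a polytope $P$ and its recession cone. Enlarging $P$ inside $K$, we may assume that $P$ contains a closed ball of radius $r>0$. Each $x_k$ lies in a translate of $P$ contained in $K$. In the translated ball, choose two antipodal points whose images under $Df(x_k)$ are at distance $2r\|Df(x_k)\|$. One of them, written $x_k+w_k$, satisfies
$$x_k+w_k\in K,\qquad \|w_k\|\le{\rm diam}\,P,\qquad \|Df(x_k)w_k\|\ge rc\|x_k\|.$$
Put $h_k:=w_k/\|Df(x_k)w_k\|$. We may assume that $Df(x_k)h_k$ tends to a unit vector $v'$. We have $\|h_k\|=O(\|x_k\|^{-1})$ and $\|D^2f(x_k)\|=O(\|x_k\|)$, while $D^3f$ is constant. Taylor's formula therefore gives
\begin{equation}\label{taylor}
f(x_k+th_k)\to a+tv'\qquad\mbox{uniformly for $t$ in bounded sets.}
\end{equation}
For fixed $t\ge0$ and large $k$, the point $x_k+th_k$ lies in the segment $[x_k,x_k+w_k]\subseteq K$. Let $\tau_k$ be the largest $\tau\in[0,1]$ with $x_k-\tau h_k\in K$. If $\tau_k\to0$ along a subsequence, then the points $x_k-\tau_kh_k$ eventually lie in $\bd K$ and their values tend to $a$, contrary to \eqref{away}. So $\tau_k\ge\rho>0$ for large $k$, and \eqref{taylor} gives the conclusion with $v:=\rho v'$. \cvd

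\begin{remark}\rm
For $s=1$, a finite infimum cannot be interior to a half-line of limit values, so Theorem \ref{halfline} contains the theorems of \cite{FW,ABS}. Stepping back along an asymptotic direction, as in Case 1, is the classical device of \cite{BO}. A related result of Jelonek and Laso\'n \cite{JL} states that the non-properness set of a generically finite complex polynomial mapping of degree $d$ is covered by polynomial curves of degree at most $d-1$.
\end{remark}

\begin{corollary}\label{extreme}
Let $K$ be a polyhedron and let $f$ be cubic. Then every extreme point $a\in F$ equals $f(x)$ for some $x\in\SP$.
\end{corollary}
{\it Proof}\,\, Theorem \ref{halfline}, applied to \eqref{lift}, gives $a\in U$. If $b\in U$ and $b\le a$, then the segment $[b,2a-b]$ lies in $U$, and so $b=a$. Hence any $x\in K$ with $f(x)\le a$ satisfies $f(x)=a$ and is Pareto efficient. \cvd

\begin{corollary}\label{closed}
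Let $f_1,\dots,f_s$ be cubic functions, each bounded from below on a polyhedron $K$. Then for every $b\in\cl U$ there is $x\in\SP$ with $f(x)\le b$. In particular, $U$ is closed and $\max_if_i$ attains its infimum on $K$.
\end{corollary}
{\it Proof}\,\, Let $a$ minimize $\ip{e}{\cdot}$ on the compact set $\{y\in\cl U:y\le b\}$. If $a\notin U$, then Theorem \ref{halfline}, applied to \eqref{lift}, provides $v\neq0$ with $a+tv\in\cl U$ for $t\ge-1$. Since $\cl U$ is bounded from below, $v\ge0$. Then $a-v$ contradicts the choice of $a$. So $f(x)\le a$ for some $x\in K$, and the choice of $a$ shows that $f(x)=a$ and $x\in\SP$. For the last assertion, take $b=\varphi(0)e$. \cvd

\section{Palais--Smale conditions for weighted sums and a multiplier rule}

Corollary \ref{extreme} gives no information on concave or saddle-shaped parts of the front, and minimizers of weighted sums do not reach these parts. We now show that \emph{critical points} of weighted sums detect the whole front. In this section $K$ is any nonempty closed convex set and $f$ is locally Lipschitz.

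For a locally Lipschitz function $q$ and $x\in K$, let $\nu_q(x):=\dist(0,\partial q(x)+N(x;K))$, and define
\begin{align*}
K_0(q,K)&:=\{q(x):x\in K,\ \nu_q(x)=0\},\\
\widetilde K(q,K)&:=\{c\in\R:\exists\{x_k\}\subseteq K,\ q(x_k)\to c,\ \nu_q(x_k)\to0\}.
\end{align*}
Put $f_\lambda:=\ip{\lambda}{f}$. We call $x\in K$ \emph{Pareto critical} with multiplier $\lambda\in\Delta$ if $\nu_{f_\lambda}(x)=0$.

\begin{definition}\label{PS}
The mapping $f|_K$ satisfies the scalarwise Palais--Smale condition if $\widetilde K(f_\lambda,K)=K_0(f_\lambda,K)$ for every $\lambda\in\Delta$.
\end{definition}

This is the inclusion of asymptotic critical values in critical values used in \cite{KMPT,LLM}, imposed on one weighted sum at a time. It involves neither compactness nor uniformity in $\lambda$. In \cite{KMPT,LLM}, by contrast, the multiplier may vary along the sequence.

The following lemma is essentially due to Luo and Tseng \cite{LT}.

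\begin{lemma}\label{quad}
If $K$ is a polyhedron and $q$ is quadratic, then $\widetilde K(q,K)=K_0(q,K)$, and this set is finite. Hence every quadratic mapping satisfies the scalarwise Palais--Smale condition on every polyhedron.
\end{lemma}
{\it Proof}\,\, For a face $G$ of $K$, let $N_G$ be the normal cone of $K$ at the points of $\ri G$. It is orthogonal to $G-G$ and contained in $N(x;K)$ for all $x\in G$. Put $S_G(r):=\{x\in G:r-\nabla q(x)\in N_G\}$. For $x\in S_G(r)$ and $\bar x\in S_G(0)$,
\begin{equation}\label{mid}
q(x)-q(\bar x)=\tfrac12\ip{\nabla q(x)+\nabla q(\bar x)}{x-\bar x}=\tfrac12\ip{r}{x-\bar x}.
\end{equation}
In particular, if $S_G(0)\ne\emptyset$, then $q$ has a constant value $c_G\in K_0(q,K)$ on it.

Let $c\in\widetilde K(q,K)$. There are a face $G$, vectors $r_k\to0$ and points $x_k\in S_G(r_k)$ with $q(x_k)\to c$. The graph of $S_G$ is a polyhedron, so its domain is closed and $S_G(0)\neq\emptyset$. Hoffman's error bound \cite{Hoffman} gives $\dist(x_k,S_G(0))=O(\|r_k\|)$. By \eqref{mid}, $c=c_G$. There are only finitely many faces. \cvd

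The next lemma is a variant of the standard deformation lemma \cite{Chang}.

\begin{lemma}\label{deform}
Let $q$ be locally Lipschitz, let $c<c'$, and assume that $[c,c']\cap\widetilde K(q,K)=\emptyset$. Then $\{x\in\ri K:c\le q(x)<c'\}$ is null.
\end{lemma}
{\it Proof}\,\, We work in $\aff K$, in which $X:=\ri K$ is open. By compactness of $[c,c']$, there is $\delta>0$ such that $\nu_q>\delta$ on the closed set $Z:=\{x\in K:c\le q(x)\le c'\}$.

Let $x\in Z$, let $p$ be the element of least norm of $\partial q(x)+N(x;K)$, and put $v:=-p/\|p\|$. Then $q^\circ(x;v)<-\delta$, and $v$ belongs to the polar of $N(x;K)$, which is the closure of the cone generated by $X-x$. Perturbing $v$, we find a unit vector $v_x$, a number $\varepsilon_x>0$ and an open neighbourhood $O_x$ of $x$ in $\aff K$ such that
$$x'+\varepsilon_xv_x\in X,\qquad q^\circ(x';v_x)<-\delta\qquad\mbox{for all }x'\in O_x .$$
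Using a smooth partition of unity, glue the constant fields $v_x$ on $O_x$ and the zero field on $\aff K\setminus Z$. The resulting smooth field $V$ satisfies $\|V\|\le1$, so its flow $\Phi_t$ is complete. Moreover, $q^\circ(x;V(x))\le0$ everywhere, and $q^\circ(x;V(x))\le-\delta$ on $Z$.

We claim that $\Phi_t(X)\subseteq X$ for $t\ge0$. Otherwise, a trajectory starting in $X$ first leaves $X$ at a point $x\in K\setminus X$, and $V(x)\ne0$ by uniqueness of trajectories. Take a linear function $\ell$ with $\ell>\ell(x)$ on $X$. It is positive on each of the vectors combined in $V(x)$, so $\ell(V(x))>0$. Thus $\ell<\ell(x)$ on the trajectory just before it reaches $x$, a contradiction.

The forward flow therefore preserves $W:=X\cap\{q<c\}$ and $W':=X\cap\{q<c'\}$, and $\Phi_t(W')\subseteq W$ for $t>(c'-c)/\delta$. So $W\subseteq W'$ is a homotopy equivalence, and Lemma \ref{coh}(iv) applies. \cvd

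The number $\delta$ above can degenerate as the weights vary, so the flows for different weights cannot in general be combined. Their cohomological consequences can.

\begin{lemma}\label{glue}
Let $X$ be an open subset of a Euclidean space, let $g:X\to\R^s$ be continuous, and let $c<c'$. If $\{x\in X:c\le\ip{\mu}{g(x)}<c'\}$ is null for every $\mu\in\Delta$, then $\{x\in X:c\le\max_jg_j(x)<c'\}$ is null.
\end{lemma}
{\it Proof}\,\, For $t\in\{c,c'\}$, put
$$B_t:=\{(\mu,x)\in\Delta\times X:\ip{\mu}{g(x)}\ge t\},\qquad Z_t:=\{x\in X:\max_jg_j(x)\ge t\}.$$
By assumption, the projection $B_c\setminus B_{c'}\to\Delta$ has null fibres. By Lemma \ref{coh}(i) and (ii), the restriction $H_c^*(B_c)\to H_c^*(B_{c'})$ is an isomorphism. The projections $B_t\to Z_t$ are proper surjections with convex fibres, and they commute with the closed inclusions $B_{c'}\subseteq B_c$ and $Z_{c'}\subseteq Z_c$. By Lemma \ref{coh}(iii), $H^*_c(Z_c)\to H^*_c(Z_{c'})$ is also an isomorphism. Hence $Z_c\setminus Z_{c'}$ is null. \cvd

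\begin{theorem}\label{rule}
Assume that $f|_K$ satisfies the scalarwise Palais--Smale condition. Let $a\in F$ and $\lambda\in\Delta$ with $-\lambda\in N(a;\cl U)$. Then there are $\lambda_k\in\Delta$ and $x_k\in K$ such that
$$0\in\partial f_{\lambda_k}(x_k)+N(x_k;K),\qquad \lambda_k\to\lambda,\qquad \ip{\lambda_k}{f(x_k)}\to\ip{\lambda}{a}.$$
\end{theorem}
{\it Proof}\,\, We must show that $(\lambda,\ip{\lambda}{a})\in\cl\mathcal H$, where
\begin{equation}\label{H}
\mathcal H:=\{(\mu,c):\mu\in\Delta,\ c\in K_0(f_\mu,K)\}.
\end{equation}
This property passes to limits of pairs $(a,\lambda)$, and every nonzero regular normal to $\cl U$ is a positive multiple of an element of $-\Delta$. So we may assume that $-\lambda\in\hat N(a;\cl U)$. Fix $\eta>0$.

Step 1. We isolate the points whose values are near $a$. With $e_j$ the coordinate vectors, put
$$\lambda^j:=\lambda+\eta(e_j-e/s),\qquad j=1,\dots,s .$$
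These vectors are affinely independent and satisfy $\ip{\lambda^j}{e}=1$, so they form a basis of $\R^s$. Their average is $\lambda$. With the notation \eqref{lift}, let $X:=\ri\hat K$ and $g_j:=\ip{\lambda^j}{\hat f-a}$. Then $\sum_jg_j=s\ip{\lambda}{\hat f-a}$, and $\max_j|g_j|$ is a norm of $\hat f-a$. Since $\hat f(X)\subseteq U$ and $-\lambda$ is a regular normal, there is $\rho\in(0,\eta)$ such that, on $X$,
\begin{equation}\label{cap}
\max_j|g_j|\le\rho\quad\Longrightarrow\quad\sum_jg_j\ge-\rho/2 .
\end{equation}
Put $\varepsilon:=\rho/(2s)$ and
$$W:=X\cap\{-\rho<g_j<\varepsilon\mbox{ for all }j\},\qquad D:=X\cap\{-\rho\le\max_jg_j<\varepsilon\}.$$
The set $W\subseteq D$ is open in $\aff\hat K$, and it is nonempty because $a\in\cl\hat f(X)$. At a point of $D$ with $\min_jg_j=-\rho$ we would have $\sum_jg_j\le-\rho+(s-1)\varepsilon<-\rho/2$, contrary to \eqref{cap}. Thus $W=D\cap\{\min_jg_j\ge-\rho\}$, and $W$ is also closed in $D$. Hence $H^*_c(W)$ is a direct summand of $H^*_c(D)$. By Lemma \ref{coh}(iv), $D$ is not null.

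Step 2. We select one weighted sum. By Lemmas \ref{glue} and \ref{deform}, there is $\mu\in\Delta$ such that $\widetilde K(\ip{\mu}{g},\hat K)$ meets $[-\rho,\varepsilon]$. Put $\lambda':=\sum_j\mu_j\lambda^j$. Then $\ip{\lambda'}{e}=1$, $\|\lambda'-\lambda\|\le\eta$ and
$$\ip{\mu}{g(x,z)}=f_{\lambda'}(x)+\ip{\lambda'}{z}-\ip{\lambda'}{a}.$$
So there are a number $c$ with $|c-\ip{\lambda'}{a}|\le\eta$ and points $(x^k,z^k)\in\hat K$ such that
$$f_{\lambda'}(x^k)+\ip{\lambda'}{z^k}\to c,\qquad \nu_{f_{\lambda'}}(x^k)\to0,\qquad \dist(0,\lambda'_i+N(z^k_i;\R_+))\to0\quad\mbox{for all }i .$$

Step 3. We remove the slack variables. The last distance equals $|\lambda'_i|$ if $\lambda'_i<0$ or $z_i^k>0$. Hence $\lambda'\in\Delta$, and $\ip{\lambda'}{z^k}=0$ for large $k$. It follows that $c\in\widetilde K(f_{\lambda'},K)=K_0(f_{\lambda'},K)$, that is, $(\lambda',c)\in\mathcal H$. Letting $\eta\to0$ proves the theorem. \cvd

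\begin{corollary}\label{critical}
Assume that $f|_K$ satisfies the scalarwise Palais--Smale condition, as it does when $f$ is quadratic and $K$ is a polyhedron. If $f$ is weakly section-bounded, then ${\rm VOP}(K,f)$ has a Pareto critical point.
\end{corollary}
{\it Proof}\,\, By Lemma \ref{front}, there is $b\notin\cl U$. If $a$ is a point of $\cl U$ nearest to $b$, then $a\in F$ and $b-a$ is a nonzero regular normal at $a$. Normalize it and apply Theorem \ref{rule}. \cvd

\begin{remark}\rm
One cannot always take $\lambda_k=\lambda$. For $f(x,y)=(x,-xy)$ on $\R\times\R_+$ we have $U=\{a_1>0\}\cup\{a_2\ge0\}$. The multiplier at $a=(0,-1)$ is $\lambda=(1,0)$, and $f_\lambda=x$ has no critical point.
\end{remark}

\begin{remark}\rm
The incidence sets $B_t$ in Lemma \ref{glue} are Agrachev's device for studying quadratic inequalities; see \cite{AL}. Hypotheses on all linear combinations of the components of a mapping were used for global inversion by Nollet and Xavier \cite{NX} and Balreira \cite{Balreira}. The narrow cone of weights in Step 1 is modelled on the microlocal cut-off of \cite{KS}.
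\end{remark}

\section{Existence of Pareto and weak Pareto efficient solutions}

Theorem \ref{rule} controls only the number $\ip{\lambda_k}{f(x_k)}$. Where the front is curved, its tangent hyperplanes determine their points of contact, and this allows us to recover the whole vector $f(x)$. Recall that $F$ has dimension $s-1$.

\begin{theorem}\label{curv}
Let $s\ge2$, let $K$ be a polyhedron, and let $f$ be quadratic and weakly section-bounded. There is a semi-algebraic set $Z\subseteq F$ with $\dim Z\le s-2$ such that, for every $a\in F\setminus Z$, the following assertions hold:
\begin{itemize}
\item[\rm(i)] If $a$ is curved, then $a=f(x)$ for some $x\in\SP$.
\item[\rm(ii)] If $a$ is not curved, then $a$ is the midpoint of a nondegenerate segment contained in $F$.
\end{itemize}
In particular, $\SP\neq\emptyset$ as soon as $F$ has one curved point, and $f(\SP)$ is dense in $F$ if $F$ contains no segment.
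\end{theorem}
{\it Proof}\,\, (i) The set of $u\in E$ such that $a(u)$ is curved and $a(u)\notin f(\SP)$ is semi-algebraic. We must show that it has no interior point. Suppose that it contains an open ball $\Omega$, which we shall shrink several times.

The mapping $\lambda(\cdot)$ of \eqref{normal} has the invertible derivative $-\nabla^2\varphi(u):E\to E$. So we may assume that it is a diffeomorphism of $\Omega$ onto an open subset of $\aff\Delta$. Since this subset lies in $\Delta$, we have $\lambda(u)>0$ on $\Omega$.

By Lemma \ref{quad}, the semi-algebraic set $\mathcal H$ in \eqref{H} has finite fibres over $\Delta$. Therefore $\dim(\cl\mathcal H\setminus\mathcal H)\le s-2$. By Theorem \ref{rule}, the injective semi-algebraic mapping
$$u\mapsto(\lambda(u),\ip{\lambda(u)}{a(u)})$$
sends $\Omega$ into $\cl\mathcal H$. As $\dim\Omega=s-1$, we may assume that it sends $\Omega$ into $\mathcal H$. Taking a semi-algebraic selection and shrinking $\Omega$ once more, we get a $C^1$ mapping $x:\Omega\to K$ such that
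\begin{equation}\label{env}
-\nabla f_{\lambda(u)}(x(u))\in N(x(u);K),\qquad \ip{\lambda(u)}{f(x(u))-a(u)}=0 .
\end{equation}

Fix $u\in\Omega$ and $w\in E$. The function $t\mapsto\ip{\nabla f_{\lambda(u)}(x(u))}{x(u+tw)}$ has a minimum at $t=0$, by the first relation in \eqref{env}. Hence $\ip{\lambda(u)}{D(f\circ x)(u)w}=0$. Also $\ip{\lambda(u)}{Da(u)w}=0$, by \eqref{normal}. Differentiating the second relation in \eqref{env} now gives
$$\ip{\nabla^2\varphi(u)w}{f(x(u))-a(u)}=0\qquad\mbox{for all }w\in E .$$
Thus $f(x(u))-a(u)$ is orthogonal to $E$ and to $\lambda(u)\notin E$, and so $f(x(u))=a(u)$.

If $b\in f(K)$ and $b\le a(u)$, then the segment $[b,a(u)]$ lies in $U$, and \eqref{normal} gives $\ip{\lambda(u)}{b-a(u)}\ge0$. Since $\lambda(u)>0$, this forces $b=a(u)$. Hence $x(u)\in\SP$, contrary to the choice of $\Omega$.

(ii) Outside a semi-algebraic set of dimension at most $s-2$, the function $\varphi$ is locally $C^2$ and $\nabla^2\varphi$ has locally constant rank $r$. By the classical lemma on gradient mappings of constant rank \cite{HN}, $\nabla\varphi$ is then constant near $u$ on an affine subspace of dimension $s-1-r$ through $u$. If $a(u)$ is not curved, this dimension is positive, and $\varphi$ is affine on a segment centred at $u$.

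The last assertions follow because the curved points form an open subset of $F$ and $Z$ is nowhere dense in $F$. \cvd

We next apply these results to scalar programs with nonconvex constraints.

\begin{corollary}\label{qcqp}
Let $K$ be a polyhedron, let $m=s-1\ge1$, and let $B\subseteq\R^m$ be an open set on which the value function
$$v(b):=\inf\{f_s(x):x\in K,\ f_i(x)\le b_i,\ i=1,\dots,m\}$$
is finite and $C^2$.
\begin{itemize}
\item[\rm(i)] If $f$ is cubic, the infimum is attained for every $b\in B$ at which $\nabla^2v(b)$ is positive definite.
\item[\rm(ii)] If $f$ is quadratic, the infimum is attained for every $b\in B$ with $\det\nabla^2v(b)\ne0$, except possibly in a semi-algebraic set of dimension less than $m$.
\end{itemize}
\end{corollary}
{\it Proof}\,\, Over $B$, the set $\cl U$ is the epigraph of $v$ and $F$ is its graph. The infimum is attained exactly when $(b,v(b))\in U$. This point is extreme in case (i) and curved in case (ii). Apply Corollary \ref{extreme} and Theorem \ref{curv}. \cvd

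Flat parts of the front, on the other hand, can be entirely unattained.

\begin{proposition}\label{build}
Let $m\ge2$, let $\lambda^1,\dots,\lambda^m\in\Delta$ be distinct, and let $h_1,\dots,h_m\in\R$. There are a polyhedron $K$ and a quadratic mapping $f$ whose upper image is
\begin{equation}\label{union}
V=\bigcup_{j=1}^m\{a\in\R^s:\ip{\lambda^j}{a}>h_j\}.
\end{equation}
This $f$ is weakly section-bounded and $\SW=\emptyset$. If all $\lambda^j>0$, then every section $f(K_{x_0})$ is bounded.
\end{proposition}
{\it Proof}\,\, No two of the $\lambda^j$ are parallel, so we can choose $p_j\in V$ with $\ip{\lambda^j}{p_j}=h_j$. Put $M:=\max_{j,l}\|p_j-p_l\|$. Let $A_j$ consist of the vectors of an orthonormal basis of $(\lambda^j)^\perp$ and their negatives. Define $K$ by
$$\xi\in\R^m_+,\quad \sum_l\xi_l=1,\qquad 0\le z\le\tfrac12,\qquad y_{lv}\ge0\quad(1\le l\le m,\ v\in A_l),$$
and let
$$f(\xi,z,y):=\sum_l\xi_lp_l+\Big(z+M\sum_l\xi_l(1-\xi_l)\Big)e+\sum_l\sum_{v\in A_l}y_{lv}\big(zv+(1-\xi_l)e\big).$$

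Take a point of $K$ and an index $j$ with $\xi_j$ maximal. Then
$$\sum_l\xi_l(1-\xi_l)\ge1-\xi_j,\qquad \sum_l\xi_lp_l\ge p_j-M(1-\xi_j)e .$$
For $l\ne j$ we have $1-\xi_l\ge\frac12\ge z$, so $zv+(1-\xi_l)e\ge0$ for $v\in A_l$. Therefore
$$f(\xi,z,y)\ge p_j+ze+z\sum_{v\in A_j}y_{jv}v .$$
If $z=0$, this gives $f\ge p_j\in V$. If $z>0$, it gives $\ip{\lambda^j}{f}\ge h_j+z>h_j$. Since $V+\R^s_+=V$, we obtain $U\subseteq V$.

Conversely, let $t:=\ip{\lambda^j}{a}-h_j>0$. Take $\xi_j=1$, $z=\min\{t,\frac12\}$ and $y_{lv}=0$ for $l\ne j$. Since $a-p_j-te\in(\lambda^j)^\perp$, we can choose $y_{jv}\ge0$ with $z\sum_vy_{jv}v=a-p_j-te$. Then $f=a-(t-z)e\le a$. So $U=V$.

The set $V$ is open and different from $\R^s$, so Lemma \ref{front} applies. Finally, if $\lambda^j>0$, then $\{a:a\le b,\ \ip{\lambda^j}{a}>h_j\}$ is bounded for every $b$. \cvd

For two quadratic objectives, the sets \eqref{union} are the only obstruction to existence.

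\begin{theorem}\label{two}
Let $s=2$, let $K$ be a polyhedron, and let $f$ be weakly section-bounded.
\begin{itemize}
\item[\rm(i)] If $f$ is cubic and $\SP=\emptyset$, then $\R^2\setminus\inte U$ is convex.
\item[\rm(ii)] If $f$ is quadratic and $\SP=\emptyset$, then $\R^2\setminus\inte U$ is a convex polyhedron.
\item[\rm(iii)] The upper images of such problems with $f$ quadratic and $\SW=\emptyset$ are exactly the sets \eqref{union} with $m\ge2$ and distinct $\lambda^j\in\Delta$.
\end{itemize}
\end{theorem}
{\it Proof}\,\, We identify $E$ with $\R$.

(i) By Corollary \ref{extreme}, no point of $F$ is extreme. A segment in $\cl U$ with midpoint $a(u)$ is not parallel to $e$. So for each $u$,
\begin{equation}\label{conc}
\varphi(u+t)+\varphi(u-t)\le2\varphi(u)\qquad\mbox{for all small }t>0 .
\end{equation}
If $\varphi$ were not concave, there would be an affine function $\ell$ and a compact interval such that $\varphi-\ell$ vanishes at the endpoints and has a negative minimum on the interval. The largest minimizer would violate \eqref{conc}. Hence $\varphi$ is concave, which proves (i).

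(ii) By Theorem \ref{curv}, no point of $F$ is curved. Thus $\varphi''=0$ outside a finite set. By (i), $\varphi$ is the minimum of $m\ge1$ affine functions with distinct slopes, each agreeing with $\varphi$ on an interval. In view of \eqref{normal}, $\inte U$ has the form \eqref{union} with $m\ge1$ and distinct $\lambda^j\in\Delta$.

(iii) Let $\SW=\emptyset$. Then $U$ is open, so it has the form found in (ii). If $m=1$, then $f_{\lambda^1}$ is bounded from below on $K$. It then has a minimizer by Theorem \ref{halfline}, and this minimizer belongs to $\SW$. Hence $m\ge2$. The converse is Proposition \ref{build}. \cvd

For instance, two cubic objectives on a polyhedron have a Pareto efficient solution whenever there are $b,b'\in\R^2$ such that neither $f(x)<b$ nor $f(x)<b'$ is solvable in $K$, while $f(x)<(b+b')/2$ is.

The following examples show that the degree bounds cannot be raised.

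\begin{example}\label{ex4}\rm
The classical quartic $x^2+(xy-1)^2$ has image $(0,\infty)$ on $\R^2$. Thus Theorem \ref{halfline} and its two corollaries fail in degree four.
\end{example}

\begin{example}\rm
Theorem \ref{curv}, Theorem \ref{two}(ii) and the quadratic case of Corollary \ref{critical} fail in degree three. Let $K:=\{(x,y,w):y\ge1,\ w\ge0\}$ and
$$f_1:=xy+w+1,\qquad f_2:=x^2+w^2-2wf_1 .$$
We have $f_2+f_1^2=x^2+(xy+1)^2>0$, and $f_1<0$ implies $f_2\ge x^2>0$. Conversely, for $a_1\ge0$ the point $(-1/y,y,a_1)$ has value $(a_1,y^{-2}-a_1^2)$. For $a_1<0$ the point $((a_1-1)/y,y,0)$ has value $(a_1,(a_1-1)^2y^{-2})$. Letting $y\to\infty$, we find
$$U=\{a\in\R^2:a_2>-\max\{a_1,0\}^2\}.$$
So $F$ contains half of a parabola, and no point of $F$ is attained.

There is not even a Pareto critical point. Indeed, for a multiplier $\lambda\in\Delta$ and $\sigma:=\lambda_1-2w\lambda_2$, criticality requires
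$$\sigma y+2\lambda_2x=0,\qquad \sigma x\ge0,\qquad \sigma-2\lambda_2(xy+1)\ge0 .$$
The first two relations give $\sigma^2y\le0$, so $\sigma=0$. Then $\lambda_2>0$ and $x=0$, which contradicts the third.
\end{example}

We finally determine when weak section-boundedness, which is always necessary for $\SW\ne\emptyset$, is also sufficient.

\begin{corollary}\label{table}
Fix $s,d\ge1$, and consider polynomial mappings $f$ with $s$ components of degree at most $d$, in any number of variables.
\begin{itemize}
\item[\rm(i)] Weak section-boundedness implies $\SW\ne\emptyset$ for all such $f$ and all polyhedra $K$ if and only if $d=1$, or $s=1$ and $d\le3$.
\item[\rm(ii)] For $K=\R^n$, the implication holds in exactly one further case, namely $s=d=2$.
\end{itemize}
\end{corollary}
{\it Proof}\,\, If $d=1$, then $U$ is a polyhedron different from $\R^s$, so it is not open. The case $s=1$, $d\le3$ is contained in Theorem \ref{halfline}. Let $s=d=2$, $K=\R^n$ and $b\notin U$. Either $f_1\ge b_1$ everywhere, or $f_1(x)<b_1$ is solvable and the S-lemma \cite{PT} gives $\mu\ge0$ with $f_2-b_2+\mu(f_1-b_1)\ge0$ on $\R^n$. In both cases some $f_\lambda$ with $\lambda\in\Delta$ is bounded from below. It has a minimizer, which belongs to $\SW$.

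Repeating an objective changes neither $\SW$ nor weak section-boundedness. So, given Example \ref{ex4} and Proposition \ref{build}, we need only unconstrained examples with $(s,d)=(2,3)$ and $(s,d)=(3,2)$. In both we show that $U=\R^s\setminus(-\R^s_+)$, which is open.

For the first, take
$$f(x,y,z):=\big(x^2+(1+x)y^2,\ (1+x)^2-xz^2\big).$$
If $x<-1$ or $x=0$, then $f_2>0$; otherwise $f_1>0$. Taking $x>0$ small, $y=0$ and $z\to\infty$ makes $f_1$ arbitrarily close to $0$ while $f_2\to-\infty$. Taking $x<-1$ close to $-1$, $z=0$ and $y\to\infty$ exchanges the roles of $f_1$ and $f_2$.

For the second, take
$$f(x,y,z,w):=\big(yz+(w-1)^2,\ zx+(w-2)^2,\ xy+(w-3)^2\big).$$
If $f\le0$, then $yz$, $zx$, $xy$ are nonpositive and at least two are negative. Then $xyz\ne0$, so all three are negative, although their product is $(xyz)^2$. On the other hand, $w=1$, $y=z=\varepsilon>0$ and $x\to-\infty$ give $f_1=\varepsilon^2$ and $f_2,f_3\to-\infty$. The other two coordinates are treated in the same way. \cvd

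\section{Conclusion}

For nonconvex objectives on a polyhedron, weak section-boundedness does not guarantee a weak Pareto efficient solution, even for two quadratics all of whose sections are bounded. What survives of the Frank--Wolfe theorem depends on the degree. In degree two, Pareto critical points always exist under this condition, and the curved part of the front is attained outside a set of lower dimension. In degree three, all extreme points are attained, but concave parts need not be. In degree four, extreme points can be lost as well.

For two quadratic objectives, Theorem \ref{two} lists all upper images for which no weak solution exists. For $s\ge3$ we have proved necessary conditions (no extreme and no curved points) and constructed the family \eqref{union}, but we do not have a complete list. We also leave open whether the exceptional set in Theorem \ref{curv}(i) can be removed.

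\end{document}
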